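# Relative error approximation schemes for the restricted shortest path problem with uncertain delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the restricted shortest path problem when the edge delays are independent nonnegative random variables, each given by an arbitrary finite table. We give two deterministic schemes that approximate the cost, the probability of meeting the deadline and the probability of missing it, all with *relative* error $\varepsilon$. The first relaxes the deadline by a factor $1+\gamma$. For fixed $\varepsilon$ and $\gamma$ it runs in polynomial time, however small either probability is. The second keeps the deadline exactly. It runs in time $N^{(L+1/\varepsilon)^{O(1)}}$ on inputs of $N$ bits when both target probabilities are at least $2^{-L}$. Earlier schemes for paths with arbitrary distributions relax the deadline and have additive error.

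We also show that, under the Exponential Time Hypothesis, the two exponents must grow almost linearly in $1/\gamma$ and in $L$, respectively. This holds even for a constant factor approximation of the probability of missing the deadline.

## 1. Introduction

The restricted shortest path problem asks for a cheapest path whose delay does not exceed a deadline $T$. With known delays it is well understood. Hassin [7] and Lorenz and Raz [13] gave fully polynomial approximation schemes, and near-linear time suffices if the deadline is slightly relaxed [1] (see also [2]). However, the application that Lorenz and Raz point to is routing with *uncertain* parameters [12] (see also [6]). There only the distribution of each delay is known, and the deadline should be met with a prescribed probability, or with the highest possible one.

The difficulty is that the relevant probabilities are often small. A service agreement may allow a miss with probability $10^{-6}$, and in a congested network even the best path may seldom be on time. An additive error says little in either case. One needs relative accuracy in the tails of a convolution.

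Nikolova et al. [15] treated special families of distributions. For arbitrary independent delays, Li and Deshpande [9] and Li and Yuan [11] gave schemes that relax the deadline and lose an additive $\varepsilon$ in probability. In the related knapsack problem, Kleinberg, Rabani and Tardos [8] studied small overflow probabilities for two-point sizes. Bhalgat, Goel and Khanna [3] allowed arbitrary sizes, relaxing capacity, profit and probability. De [4] kept the capacity exact, with additive error in probability, for Bernoulli sizes, sizes on a common small support, and hypercontractive sizes.

This paper determines when relative error is attainable for arbitrary independent, finitely tabulated delays, up to a polynomial in the exponent of the running time. We approximate the cost and both tail probabilities with relative error $\varepsilon$ in two settings.

- With deadline $(1+\gamma)T$, the time is $(N/(\gamma\varepsilon))^{O(\gamma^{-4}\log(2/\varepsilon))}$. The exponent does not depend on the probabilities (Theorem 3).
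- With deadline exactly $T$, and target probabilities at least $2^{-L}$, the time is $N^{(L+1/\varepsilon)^{O(1)}}$ (Theorem 4). For relative error, the scheme of [11] needs an exponent exponential in $L$, and it still relaxes the deadline.

Under the Exponential Time Hypothesis (ETH), the exponents cannot be $o(\gamma^{-1}/\log\gamma^{-1})$ and $o(L/\log^2L)$, respectively (Theorem 5). We know of no earlier scheme with either guarantee for arbitrary distributions.

Several ingredients are borrowed. The dynamic program rounds all criteria but one, as in [7,13], using standard trimming [17]. Separating small from large values and using exponential moments for the small ones goes back at least to [8]. Guessing heavy edges and treating the others by Poisson approximation is the approach of [11], and anti-concentration is used to keep a threshold exact in [4]. There are two new steps. First, we attach the tilted mean of the small values to each pattern of large values, which lets a few tilts describe the tails at any depth. Second, we choose the heavy edges so that they dominate every other edge at every tail level, which makes the normal and Poisson approximations accurate in the relative sense.

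Section 2 defines the problem and states the known results that we compare with or use. Section 3 contains the two schemes and the lower bound.

## 2. Problem definition and known results

**Definition 1.** Let $G=(V,E)$ be a directed graph with $n$ nodes, a source $s$ and a target $t$. Parallel edges are allowed. Each edge $l$ has a rational cost $c_l\ge0$ and a random delay $X_l\ge0$. The delays are independent, and each is given by a finite table of rational values and probabilities. For an $s$–$t$ path $p$ let $c(p)$ and $X(p)$ be its total cost and delay, and put
$$F_p(x)=\Pr[X(p)\le x],\qquad \bar F_p(x)=\Pr[X(p)>x].$$
Given $T>0$ and $\pi$, the *restricted shortest path problem with uncertain delays* asks for a cheapest path with $F_p(T)\ge\pi$. The *most probable path problem* asks for a path that maximizes $F_p(T)$.

We write $N\ge n$ for the number of bits of the input, and assume $0<\varepsilon<1$. We also use walks with fewer than $n$ edges. Each traversal of an edge in a walk receives an independent copy of its delay, and sums over a walk are sums over traversals. Deleting the cycles of a walk $w$ gives a path $q$ with $c(q)\le c(w)$ and $F_q\ge F_w$. It therefore suffices to find good walks.

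**Theorem 1** (Li and Deshpande [9], Li and Yuan [11])**.** *For every fixed $\varepsilon$, a path $q$ with $F_q((1+\varepsilon)T)\ge\max_pF_p(T)-\varepsilon$ can be found in polynomial time.*

The algorithm of [11] enumerates $N^{\mathrm{poly}(1/\varepsilon)}$ cases. To resolve a probability $2^{-L}$ it must be run with $\varepsilon<2^{-L}$. Evaluating a *given* path is much easier.

**Theorem 2** (Li and Shi [10])**.** *Given a path $p$ and a rational $x$, the value $F_p(x)$ can be approximated deterministically within a factor $1\pm\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.*

Reflecting the delays gives the same result for $\bar F_p(x)$.

We also use Esseen's inequality [5] (see also [16, Chapter 2]). Let $Y_i$ be independent, let $Y_i'$ be an independent copy of $Y_i$, and let $0<\sigma\le\Delta$. Then, for an absolute constant $C$,
$$\sup_x\Pr\Big[x\le\sum_iY_i\le x+\Delta\Big]\le \frac{C\Delta}{\sigma}\Big(\sum_i\mathbb E\min\{1,(Y_i-Y_i')^2/\sigma^2\}\Big)^{-1/2}.\tag{1}$$

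## 3. Main results

We first describe a dynamic program common to both schemes. We then treat the relaxed deadline, the exact deadline and the lower bound, in this order. Notation introduced in one of these three parts is local to it.

Suppose that each edge carries a rational *key* and a tuple of polynomials in $y$ with nonnegative rational coefficients. The key of a walk is the sum of the keys of its edges. Its *signature* is the componentwise product of their tuples. Each component has a cap $d$, and all terms of degree at least $d$ are merged into the term of degree $d$. A nonnegative additive quantity $\sum f_l$, such as the cost, can be included in the signature: it is the linear coefficient of $\prod(1+f_ly)$ with cap 2.

Two nonnegative numbers are *$\eta$-close* if each is at most $e^\eta$ times the other. Two signatures are $\eta$-close if all corresponding coefficients are. The *class* of a signature records which coefficients vanish and, for every other coefficient $f$, the integer $\lfloor\log_{1+\eta/n}f\rfloor$.

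```
TRIM(G, keys, polynomials, η)
1. List(s,0) ← {empty walk};  List(v,0) ← ∅ for v ≠ s
2. for i = 1, ..., n−1 and each v ∈ V
3.     extend each walk of List(u,i−1) by each edge (u,v)
4.     List(v,i) ← one extension of least key from each class
5. return the union of the lists List(t,i)
```
Fig. 1. Algorithm TRIM.

**Lemma 1.** *For every $s$–$t$ path $p$, TRIM returns a walk whose key is at most that of $p$ and whose signature is $\eta$-close to that of $p$.*

**Proof.** Multiplying two signatures by the same nonnegative tuple preserves closeness. Two signatures in one class are $(\eta/n)$-close. By induction, the prefix of $p$ with $i$ edges is matched by a walk in the corresponding list that has no larger key and an $(i\eta/n)$-close signature. □

**Complexity.** Suppose that a signature has $D$ coefficients and that the numbers on the edges have $B$ bits. A nonzero coefficient of a walk lies between $2^{-nB}$ and $(D2^B)^n$. Hence the running time is $|E|(nBD/\eta)^{O(D)}$.

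**A relaxed deadline.** Scale the delays so that $T=1$. We assume that $1/\gamma$ is an integer of at least 100 and aim at the deadline $1+21\gamma$. Rescaling $\gamma$ then gives the general case. Put
$$\Lambda=\lceil\gamma^{-1}\ln(8/\varepsilon)\rceil,\quad \beta=e^{-\gamma\Lambda}\le\frac\varepsilon8,\quad \tau=\frac{\gamma}{8\Lambda},\quad \eta=\min\Big\{\frac\gamma4,\frac\varepsilon8\Big\},\quad M=2\Lambda n.$$
Replace each $X_l$ by $\min\{X_l,2\}$, rounded down to a multiple of $1/M$. Lemmas 2–5 refer to these rounded delays.

Let $\theta_1=M\ln(1+1/n)$, so that $\Lambda\le\theta_1\le2\Lambda$. A *tilt* is a number $\theta=j\theta_1$ with $j$ an integer and $|j|\le2nN$. For each delay value $x$, the number $e^{\theta x}$ is an integer power of $1+1/n$, so all computations below are rational.

Call a delay value *small* if it is at most $\tau$, and *large* otherwise. Define
$$A_l(\theta)=\mathbb E[e^{\theta X_l};X_l\le\tau],\qquad \mu_l(\theta)=\mathbb E[X_le^{\theta X_l};X_l\le\tau]/A_l(\theta),$$
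with $\mu_l=0$ if $l$ has no small value. For a walk $u$ let $\mu_u=\sum_{l\in u}\mu_l$. The derivative of $\mu_l$ is the variance of a distribution on $[0,\tau]$ with mean $\mu_l$, so it lies in $[0,\tau\mu_l]$. Therefore
$$\mu_u(\theta)\le\mu_u(\theta+\theta_1)\le e^{\gamma/4}\mu_u(\theta).\tag{2}$$
At the largest tilt, the small values below the largest one have total relative weight at most $2^N(1+1/n)^{-2nN}\le1/n$. So $\mu_l$ is then within $\gamma/n$ of the largest small value of $l$. The analogous statement holds at the smallest tilt.

A *pattern* $\omega$ of a walk $u$ is an event of positive probability that specifies the set $I$ of traversals with large delay, and their delays $z_l$. Put
$$h_\theta(\omega)=\sum_{l\in I}z_l+\sum_{l\notin I}\mu_l(\theta),\qquad \Psi_{u,\theta}(J)=\sum_{\omega:\,h_\theta(\omega)\in J}\mathbb E[e^{\theta X(u)};\omega],$$
where $J$ is an interval. Since $z_l>\tau\ge\mu_l$, we have $h_\theta(\omega)\ge\mu_u(\theta)$. The *tilted law* on $\omega$ is the conditional law given $\omega$, reweighted in proportion to $e^{\theta X(u)}$.

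**Lemma 2.** *Under the tilted law on $\omega$, with $h=h_\theta(\omega)$, we have $|X(u)-h|\le\gamma\max\{h,1\}$ with probability at least $1-\beta$.*

**Proof.** Under this law the small delays are independent and lie in $[0,\tau]$. The total delay has mean $h$ and variance at most $\tau h$. By Bernstein's inequality the failure probability is at most $2e^{-\gamma^2/(3\tau)}=2\beta^{8/3}\le\beta$. □

The signature *at $\theta$* consists of the additive quantity $\mu_u(\theta)$ and the product, with cap $d=3/(\gamma\tau)$, of the polynomials
$$A_l(\theta)+\sum_{z>\tau}\Pr[X_l=z]\,e^{\theta z}\,y^{\lfloor(z-\mu_l(\theta))/(\gamma\tau)\rfloor}.$$
Subtracting $\mu_l(\theta)$ in the exponent makes the degree determine $h_\theta(\omega)$ approximately, whichever edges are large.

**Lemma 3.** *Suppose that $u$ and $u'$ have $\eta$-close signatures at $\theta$. If $0\le a\le b\le2$, or if $0\le a\le2$ and $b=\infty$, then*
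$$\Psi_{u,\theta}([a,b])\le e^\eta\,\Psi_{u',\theta}([a-4\gamma,b+4\gamma]).$$

**Proof.** In the expanded product, a pattern $\omega$ of $u$ contributes $\mathbb E[e^{\theta X(u)};\omega]$ at some degree $j$. Let $h=h_\theta(\omega)$. Then $h=\mu_u(\theta)+\sum_{l\in I}(z_l-\mu_l(\theta))$ and $\tau|I|\le h$, so
$$(1-\gamma)h\le\mu_u(\theta)+\gamma\tau j\le h.$$
Let $h'$ be the corresponding value for a pattern of $u'$ with the same capped degree. If $j<d$, the display and the closeness of $\mu_u$ and $\mu_{u'}$ give $(1-2\gamma)h\le h'\le(1+2\gamma)h$. If $j\ge d$, both $h$ and $h'$ are at least 3. In either case $h\in[a,b]$ implies $h'\in[a-4\gamma,b+4\gamma]$. Now sum the coefficients over the capped degrees of the patterns with $h\in[a,b]$. □

Next we show that a few tilts suffice.

**Lemma 4.** *For every path $p$ there is a set $\Theta$ of at most $2/\gamma+4$ tilts, containing $0$ and the two extreme tilts, with the following property. Let $u$ be a walk with $\mu_u(\theta)$ $\eta$-close to $\mu_p(\theta)$ for all $\theta\in\Theta$. If $\theta<\theta'$ are consecutive in $\Theta$ and a pattern $\omega$ of $u$ has $h_\theta(\omega)\le3/2$, then $h_{\theta'}(\omega)\le h_\theta(\omega)+4\gamma$.*

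**Proof.** Besides the three required tilts, include for each $i=1,\dots,2/\gamma+1$ the smallest tilt with $\mu_p\ge i\gamma$, if there is one.

Given $\theta,\theta',\omega$ as in the statement, we have $\mu_u(\theta)\le3/2$, so $\mu_p(\theta)\le2$. Let $i=\lfloor\mu_p(\theta)/\gamma\rfloor$. By construction $\mu_p(\theta'-\theta_1)<(i+1)\gamma$, and (2) gives $\mu_p(\theta')\le\mu_p(\theta)+2\gamma$. Since every $\mu_l$ is nondecreasing,
$$h_{\theta'}(\omega)-h_\theta(\omega)\le\mu_u(\theta')-\mu_u(\theta)\le e^\eta(\mu_p(\theta)+2\gamma)-e^{-\eta}\mu_p(\theta)\le4\gamma.\qquad\square$$

**Lemma 5.** *Let $\Theta$ be the set of Lemma 4 for $p$. If $w$ and $p$ have $\eta$-close signatures at every $\theta\in\Theta$, then*
$$\bar F_w(1+20\gamma)\le(1+\varepsilon)\bar F_p(1),\qquad F_p(1)\le(1+\varepsilon)F_w(1+20\gamma).$$

**Proof.** For the first inequality, assign each pattern of $w$ to the smallest $\theta\ge0$ in $\Theta$ with $h_\theta>1+6\gamma$. If there is no such $\theta$, the property of the largest tilt gives $X(w)\le1+7\gamma$ on that pattern, so it contributes nothing.

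By Lemmas 3 and 2, the patterns assigned to $0$ have total probability at most
$$e^\eta\Psi_{p,0}([1+2\gamma,\infty))\le e^\eta\bar F_p(1)/(1-\beta).$$
By Lemma 4, the patterns assigned to a tilt $\theta>0$ have $h_\theta\in[1+6\gamma,1+10\gamma]$. By Markov's inequality and Lemma 3, their contribution to $\bar F_w(1+20\gamma)$ is at most
$$e^{\eta-\theta(1+20\gamma)}\,\Psi_{p,\theta}([1+2\gamma,1+14\gamma]).$$
On each pattern of $p$ counted here, Lemma 2 gives $1<X(p)\le1+16\gamma$ with tilted probability at least $1/2$. Undoing the tilt,
$$\bar F_p(1)\ge\tfrac12e^{-\theta(1+16\gamma)}\,\Psi_{p,\theta}([1+2\gamma,1+14\gamma]).$$
So the contribution of $\theta$ is at most $2e^{\eta-4\gamma\theta}\bar F_p(1)$. As $e^{-\gamma\theta_1}\le\beta$, all positive tilts together contribute at most $\beta\bar F_p(1)$. The inequality follows because $e^\eta/(1-\beta)+\beta\le1+\varepsilon$.

For the second inequality, assign each pattern of $p$ to the largest $\theta\le0$ in $\Theta$ with $h_\theta\le1+12\gamma$. If there is none, then $X(p)>1$ on that pattern. The patterns assigned to $0$ have total probability at most
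$$e^\eta\Psi_{w,0}([0,1+16\gamma])\le e^\eta F_w(1+20\gamma)/(1-\beta).$$
By Lemma 4, the patterns assigned to $\theta<0$ have $h_\theta\in[1+8\gamma,1+12\gamma]$. Their contribution to $F_p(1)$ is therefore at most $e^{\eta+|\theta|}\Psi_{w,\theta}([1+4\gamma,1+16\gamma])$. On each pattern of $w$ counted here, $1+2\gamma\le X(w)\le1+18\gamma$ with tilted probability at least $1/2$. Hence
$$F_w(1+20\gamma)\ge\tfrac12e^{|\theta|(1+2\gamma)}\,\Psi_{w,\theta}([1+4\gamma,1+16\gamma]).$$
So $\theta$ contributes at most $2e^{\eta-2\gamma|\theta|}F_w(1+20\gamma)$. The sum over negative tilts is at most $\beta F_w(1+20\gamma)$, and we conclude as before. □

```
RELAXED(G, T, ε, γ)
1. scale, cap and round the delays
2. for each set Θ of at most 2/γ + 4 tilts
3.     run TRIM with zero keys; the signature consists of
       the cost and the signatures at all θ ∈ Θ
4. return all walks found, with their cycles deleted
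```
Fig. 2. The scheme with a relaxed deadline.

**Theorem 3.** *Given an instance as in Definition 1 and $0<\gamma<1$, one can compute in time $(N/(\gamma\varepsilon))^{O(\gamma^{-4}\log(2/\varepsilon))}$ a list of $s$–$t$ paths with the following property. For every $s$–$t$ path $p$, some listed path $q$ satisfies $c(q)\le(1+\varepsilon)c(p)$ and*
$$\bar F_q((1+\gamma)T)\le(1+\varepsilon)\bar F_p(T),\qquad F_p(T)\le(1+\varepsilon)F_q((1+\gamma)T).$$

**Proof.** Consider Fig. 2. For the set $\Theta$ of Lemma 4, Lemma 1 gives a walk $w$ that satisfies Lemma 5 and costs at most $e^\eta c(p)$. Rounding did not increase the delay of $p$. If the rounded delay of $w$ is at most $1+20\gamma$, then no value was capped and its true delay is at most $1+20\gamma+n/M\le1+21\gamma$. This proves the guarantee after rescaling $\gamma$.

There are $N^{O(1/\gamma)}$ sets $\Theta$. A signature has $O(d/\gamma)=O(\gamma^{-4}\log(2/\varepsilon))$ coefficients, and all numbers have $(N/(\gamma\varepsilon))^{O(1)}$ bits. □

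**The exact deadline.** Multiply the delays by a common denominator so that they are integers. Let $k$ be an integer larger than a suitable absolute constant, and put
$$\delta=2^{-k},\qquad K=k^{20},\qquad \eta=\frac1{kK},\qquad R=kK^2.$$
All constants hidden in $O(\cdot)$ are absolute. We aim at relative error $O(1/k)$ and additive error $O(\delta)$ in both tails.

Fix a path $p$. Let $m_l$ be a median of $X_l$ that has positive probability, and define
$$V(\sigma)=\sum_{l\in p}\mathbb E\min\{1,(X_l-m_l)^2/\sigma^2\}.$$
The *scales* are the powers of two from the largest $\sigma_0$ with $2k^8\sigma_0<1/2$ up to the first one exceeding $n(1+\max_l\max X_l)$. The last scale has $V\le1$. Let $\sigma$ be the smallest scale with $V(\sigma)\le K$, and put $\lambda=k^7\sigma$ and $\Delta=2k\lambda$.

The next lemma says that the tails of $p$ hardly notice a shift by $\Delta$, although $\Delta$ is much larger than $\sigma$.

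**Lemma 6.** *For every $x\in\mathbb Z+\frac12$,*
$$\Pr[X(p)>x-\Delta]\le(1+O(1/k))\Pr[X(p)>x]+\delta,$$
$$\Pr[X(p)<x]\le(1+O(1/k))\Pr[X(p)<x-\Delta]+\delta.$$

**Proof.** If $\sigma=\sigma_0$ then $\Delta<1/2$ and the claim is trivial. Otherwise $V(\sigma)\ge V(\sigma/2)/4>K/4$. In this case we prove the first inequality for all real $x$. The second then follows by applying the same argument to $-X(p)$.

Each edge contributes at most 1 to $V(\sigma)$. So the edges of $p$ can be split into $r=k^3$ groups, each contributing at least $K/(8r)$. For an independent copy $X_l'$ we have $\Pr[|X_l-X_l'|>y]\ge\frac12\Pr[|X_l-m_l|>y]$. By (1), the delay of a group falls into any interval of length $\Delta$ with probability $O(k^8/\sqrt{k^{17}})$, which is less than $1/2$.

Let $f_i$ be the quantile function of the delay of group $i$. It follows that $f_i(u+1/2)\ge f_i(u)+\Delta$ for $0<u<1/2$. Write
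$$X(p)=\sum_if_i(U_i+B_i/2),$$
where the $U_i$ are uniform on $(0,1/2)$, the $B_i$ are fair bits, and all are independent. Let $B=\sum B_i$. Raising a uniformly chosen zero bit shows that
$$\Pr[X(p)>x-\Delta\mid B=j]\le\Pr[X(p)>x\mid B=j+1].$$
For $j\le r/2+r/k$ we have $\Pr[B=j]/\Pr[B=j+1]=(j+1)/(r-j)\le1+O(1/k)$. By Hoeffding's inequality, the larger values of $j$ have total probability at most $e^{-2k}\le\delta$. Summing over $j$ gives the claim. □

Say that $l$ *jumps* if $|X_l-m_l|>\sigma$, and let $b_l$ be the probability of a jump. Let $a_l$ and $v_l\le\sigma^2$ be the mean and variance of $X_l$ given that it does not jump. The law of $X_l-a_l$ is
$$\xi_l=(1-b_l)\rho_l+\nu_l.$$
Here $\rho_l$ is a probability measure on $[-2\sigma,2\sigma]$ with mean 0 and variance $v_l$, and $\nu_l$, of mass $b_l$, is the part where $l$ jumps. From $V(\sigma)\le K$ we get
$$\sum_{l\in p}b_l\le K,\qquad\sum_{l\in p}(1-b_l)v_l\le K\sigma^2.\tag{3}$$
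A *half-line* is a set $[y,\infty)$ or $(-\infty,y]$, where $y$ is an atom of some $\nu_l$. There are at most $2N$ half-lines.

**Definition 2.** Given a set $H$ of edges, an edge $l\notin H$ is *light* if, for every half-line $Y$ with $\nu_l(Y)\ge\delta^2$, at least $R$ edges $h\in H$ have $\nu_h(Y)\ge\nu_l(Y)/2$.

**Lemma 7.** *There is a set $H\subseteq p$ with $|H|\le2R(2k+1)$ such that all other edges of $p$ are light.*

**Proof.** For $j=0,\dots,2k$ and each $l\in p$ with $b_l\ge2^{-j}$, let $y_{l,j}$ be the largest $y$ with $\nu_l([y,\infty))\ge2^{-j}$. Put into $H$ the $R$ edges with the largest $y_{l,j}$, or all of them if there are fewer. Do the same for lower half-lines.

Suppose $l\in p\setminus H$ and $2^{-j}\le\nu_l([y,\infty))<2^{1-j}$. Then $R$ edges $h\in H$ have $y_{h,j}\ge y_{l,j}\ge y$, and so $\nu_h([y,\infty))\ge2^{-j}$. Lower half-lines are symmetric. □

Fix this $H$, and let $X(H)$ be its total delay. Define
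$$g(x)=\frac1{1+e^{-x/\lambda}},\qquad\Phi(x)=\delta+\mathbb E\,g(X(H)+x).$$
The function $\Phi$ is increasing and $\delta\le\Phi\le2$. Direct differentiation shows that both $f=g$ and $f=\Phi$ satisfy
$$|f^{(i)}|\le\lambda^{-i}f\quad(i=1,2,3),\qquad f(x+y)\le e^{|y|/\lambda}f(x).\tag{4}$$

For a finite nonnegative measure $\alpha$ put $(\alpha\Phi)(x)=\int\Phi(x+y)\,d\alpha(y)$. Write $\alpha\preceq\alpha'$ if $\alpha\Phi\le\alpha'\Phi$ everywhere. Products of measures are convolutions, a scalar stands for that multiple of the unit mass at 0, and $\exp\alpha=\sum_j\alpha^j/j!$. Convolution is commutative and preserves pointwise inequalities. Hence relations $\preceq$ can be added, multiplied and exponentiated.

**Lemma 8.** *There is an absolute constant $C$ such that every light edge $l$ of $G$ has $b_l\le C\eta$ and $\nu_l\preceq C\eta$.*

**Proof.** If $b_l\ge\delta^2$, then $R$ edges of $H$ have $b_h\ge b_l/2$, so $b_l\le2K/R=2\eta$ by (3). Otherwise $b_l<\delta^2\le\eta$.

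Let $Z$ be the number of edges of $H$ that jump, and let $U\subseteq H$ be the set of those that do not. By (3), $\Pr[Z\ge z]\le K^z/z!\le2^{-z}$ for integers $z\ge6K$. If $Z\le R/2$, Definition 2 gives, for every half-line $Y$,
$$\nu_l(Y)\le\delta^2+\frac4R\sum_{h\in U}\nu_h(Y).$$
Integrating over level sets, the same inequality holds for the integrals of any increasing function with values in $[0,1]$. Apply it to $y\mapsto g(X(H)+x+y)$ and take expectations:
$$(\nu_l\Phi)(x)\le\delta b_l+\Pr[Z>R/2]+\delta^2+\frac4R\sum_{h\in H}\mathbb E\Big[\mathbf 1_{h\in U}\int g(X(H)+x+y)\,d\nu_h(y)\Big].$$
If $h\in U$ then $X_h\le a_h+2\sigma$. By (4), the term of $h$ in the last sum is at most
$$2\,\mathbb E\int g(X(H\setminus\{h\})+a_h+y+x)\,d\nu_h(y)=2\,\mathbb E[g(X(H)+x);\ h\text{ jumps}].$$
The sum is therefore at most
$$2\,\mathbb E[Zg(X(H)+x)]\le12K\,\mathbb E\,g(X(H)+x)+2\,\mathbb E[Z;Z>6K]\le12K\,\Phi(x).$$
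The first three terms in the bound on $\nu_l\Phi$ are $O(\eta\delta)=O(\eta)\Phi(x)$. Since $K/R=\eta$, the lemma follows. □

We now choose the signature. For a walk $u$, let $\nu_u,b_u,v_u,a_u$ be the sums of $\nu_l,b_l,v_l,a_l$ over its traversals outside $H$. Group the upper half-lines $Y$ by the value of $\lfloor\log_{1+\eta}\nu_p(Y)\rfloor$, placing all those with $\nu_p(Y)<\delta^2$ in a single group. Group the lower half-lines in the same way. Let $\mathcal Y$ contain the smallest and the largest member of each group. Then $|\mathcal Y|=O(k/\eta)$.

```
EXACT(G, k)
1. for each scale σ, each H ⊆ E with |H| ≤ 2R(2k+1), and
   each family 𝒴 of O(k/η) half-lines
2.     delete the edges that are neither in H nor light
3.     run TRIM with key a_u and the additive quantities
           c(u),  v_u,  ν_u(Y) for each Y ∈ 𝒴,
           the number of traversals of h for each h ∈ H
4. return all walks found, with their cycles deleted
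```
Fig. 3. The scheme with the exact deadline.

For the correct $\sigma,H,\mathcal Y$, the path $p$ survives line 2. Let $w$ be the walk given by Lemma 1. It traverses each edge of $H$ exactly once, its other edges are light, and $a_w\le a_p$.

Let $(u,u')$ be either $(w,p)$ or $(p,w)$. Every half-line $Y$ lies between the two chosen members of its group, so
$$\nu_u(Y)\le(1+3\eta)\nu_{u'}(Y)+2\delta^2.\tag{5}$$
The largest upper half-line contains all atoms and belongs to $\mathcal Y$, so $b_w$ and $b_p$ are $\eta$-close. With (3) and Lemma 8 this gives
$$b_u\le2K,\quad v_u\le3K\sigma^2,\quad|b_w-b_p|=O(1/k),\quad|v_w-v_p|\le\sigma^2.\tag{6}$$

**Lemma 9.** *For either order $(u,u')$, either sign, and all real $x$,*
$$\delta+\mathbb E\,g\big(x\pm(X(u)-a_u)\big)\le(1+O(1/k))\Big(\delta+\mathbb E\,g\big(x\pm(X(u')-a_{u'})\big)\Big).$$

**Proof.** Definition 2 and conditions (3), (5) and (6) are invariant under negating all delays, and Lemma 8 does not use their sign. So it suffices to treat the plus sign. Let $\xi_u$ be the product of the $\xi_l$ over the traversals of $u$ outside $H$. The claim is then $\xi_u\preceq(1+O(1/k))\xi_{u'}$.

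First we replace the non-jumping parts by normal laws. Let $\mathcal N_v$ be the centered normal law of variance $v$. For $v\le\sigma^2$, Taylor's formula and (4) give
$$\mathcal N_v\Phi=(1+O(v/\lambda^2))\Phi.\tag{7}$$
The measures $\rho_l$ and $\mathcal N_{v_l}$ have the same first two moments, and both integrate $|y|^3e^{|y|/\lambda}$ to $O(\sigma v_l)$. Hence
$$|\rho_l\Phi-\mathcal N_{v_l}\Phi|=O(\sigma v_l/\lambda^3)\Phi.$$
For a light edge, (7), Lemma 8 and $\eta\le\sigma/\lambda$ also give
$$|\nu_l\Phi-\nu_l\mathcal N_{v_l}\Phi|=O(\eta v_l/\lambda^2)\Phi=O(\sigma v_l/\lambda^3)\Phi.$$
Moreover $\mathcal N_{v_l}(1-b_l+\nu_l)\Phi\ge\Phi/4$. So each of $\xi_l$ and $\mathcal N_{v_l}(1-b_l+\nu_l)$ is $\preceq$ the other times $1+O(\sigma v_l/\lambda^3)$. By (6), these errors sum to $O(K\sigma^3/\lambda^3)=O(1/k)$ along $u$.

Next we replace the jumps by compound Poisson laws. Lemma 8 gives $\nu_l^j\preceq(C\eta)^{j-1}\nu_l$ for $j\ge1$. Summing a geometric series, $\exp((1-C\eta)\nu_l)\preceq1+\nu_l$. Together with $e^{-b_l-b_l^2}\le1-b_l\le e^{-b_l}$ this yields
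$$e^{-b_l-b_l^2}\exp((1-C\eta)\nu_l)\preceq1-b_l+\nu_l\preceq e^{-b_l}\exp((1+2C\eta)\nu_l).$$
Along either walk, $\sum b_l^2=O(\eta K)=O(1/k)$. Multiplying over the traversals,
$$e^{-b_u-O(1/k)}\mathcal N_{v_u}\exp((1-C\eta)\nu_u)\preceq\xi_u\preceq e^{-b_u+O(1/k)}\mathcal N_{v_u}\exp((1+2C\eta)\nu_u),\tag{8}$$
and the same holds for $u'$.

It remains to compare the upper bound for $u$ with the lower bound for $u'$. By (6) and (7), the scalar and normal factors agree up to $1+O(1/k)$. Integrating (5) over the level sets of $\Phi$ gives $\nu_u\preceq(1+3\eta)\nu_{u'}+4\delta$. Therefore
$$\exp((1+2C\eta)\nu_u)\preceq e^{O(\delta)}\exp((1+O(\eta))\nu_{u'}).$$
Expand the last exponential. Each term of degree $j\le24K$ is at most $(1+O(\eta))^{24K}=1+O(1/k)$ times the corresponding term of $\exp((1-C\eta)\nu_{u'})$. The other terms have total mass at most $\sum_{j>24K}(4K)^j/j!\le\delta^2$. Since $\delta\le\Phi\le2$, their sum is $\preceq2\delta\preceq2\delta\exp((1-C\eta)\nu_{u'})$. With (8) this proves the claim. □

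**Theorem 4.** *Given an instance as in Definition 1 and $L\ge1$, one can compute in time $N^{(L+1/\varepsilon)^{O(1)}}$ a list of $s$–$t$ paths with the following property. For every $s$–$t$ path $p$, some listed path $q$ satisfies $c(q)\le(1+\varepsilon)c(p)$ and, for all real $x$ simultaneously,*
$$\bar F_q(x)\le(1+\varepsilon)\bar F_p(x)+\varepsilon2^{-L},\qquad F_p(x)\le(1+\varepsilon)F_q(x)+\varepsilon2^{-L}.$$

**Proof.** Run Fig. 3 and let $w$ be as above. Since the delays are integers, it suffices to consider $x\in\mathbb Z+\frac12$. Write $f\lesssim f'$ for $f\le(1+O(1/k))f'+O(\delta)$. As $a_w\le a_p$ and $g$ is increasing, Lemma 9 gives, for all real $y$,
$$\mathbb E\,g(X(w)-y)\lesssim\mathbb E\,g(X(p)-y),\qquad\mathbb E\,g(y-X(p))\lesssim\mathbb E\,g(y-X(w)).$$
Take $y=x-\Delta/2$, and note that $g(-\Delta/2)\le\delta$ and $g(\Delta/2)\ge1-\delta$. Using Lemma 6,
$$\bar F_w(x)\lesssim\mathbb E\,g(X(w)-y)\lesssim\mathbb E\,g(X(p)-y)\lesssim\Pr[X(p)>x-\Delta]\lesssim\bar F_p(x),$$
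$$F_p(x)\lesssim\Pr[X(p)<x-\Delta]\lesssim\mathbb E\,g(y-X(p))\lesssim\mathbb E\,g(y-X(w))\lesssim F_w(x).$$
Also $c(w)\le e^\eta c(p)$. Choosing $k$ to be a large enough constant multiple of $L+1/\varepsilon$ gives the guarantee.

Both $|H|$ and $|\mathcal Y|$ are $O(k^{42})$. So the number of choices in line 1 and the time of each call to TRIM are $N^{k^{O(1)}}$. □

**Corollary 1.** *Suppose that some path has $F_p(T)\ge\pi$, and let $c^*$ be the least cost of such a path. One can find a path $q$ with*
$$c(q)\le(1+\varepsilon)c^*,\qquad F_q(T')\ge(1-\varepsilon)\pi,\qquad\bar F_q(T')\le(1+\varepsilon)(1-\pi)$$
*in each of the following cases:*

(a) *$T'=(1+\gamma)T$, within the time bound of Theorem 3;*

(b) *$T'=T$, within the time bound of Theorem 4, given $L$ with $\min\{\pi,1-\pi\}\ge2^{-L}$.*

*The two probability bounds can also be achieved for the most probable path problem, where $\pi$ is the unknown optimum.*

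**Proof.** Apply Theorem 3 or 4 with a small constant multiple of $\varepsilon$. Estimate both probabilities of each listed path by Theorem 2, with the same accuracy. Return the cheapest path whose estimates meet the two bounds with $\varepsilon/2$ in place of $\varepsilon$.

For the most probable path, return the path with the largest estimated ratio $F_q(T')/\bar F_q(T')$. If this ratio is at least $(1+\varepsilon)^{-1}\pi/(1-\pi)$, both probability bounds follow. □

**A lower bound.** Finally we show that the parameters $1/\gamma$ and $L$ must appear in the exponents.

**Theorem 5.** *Fix an integer $\Gamma\ge2$. Consider the task of finding a path $q$ with $\bar F_q((1+\gamma)T)\le\Gamma\min_p\bar F_p(T)$ in an acyclic series–parallel graph in which each delay takes two values.*

(a) *Under ETH, it cannot be done in time $f(\gamma)N^{o(\gamma^{-1}/\log\gamma^{-1})}$ for any function $f$.*

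(b) *For $\gamma=0$ it is NP-hard. Under ETH it cannot be done in time $f(L)N^{o(L/\log^2L)}$, even given $L$ such that the minimum lies in $[2^{-L},1/2]$.*

**Proof.** In Partitioned Subgraph Isomorphism we are given a pattern graph with $k$ edges and a host graph on $\{1,\dots,n'\}$, with a class of host vertices for each pattern vertex. We must pick one vertex from each class so that pattern edges map to host edges. The problem is NP-hard, and Marx [14] showed that under ETH it has no algorithm with time $f(k)(n')^{o(k/\log k)}$. We may assume that the pattern has no isolated vertices.

Build a series of stages, each consisting of parallel branches. A pattern vertex has a stage with one branch per vertex of its class. A pattern edge has a stage with one branch per host edge between its two classes. A path describes a solution exactly when the ends of the chosen edges equal the chosen vertices. We call such a path *consistent*. Consistency amounts to $K=4k$ inequalities $x_i\le y_i$, where each of $x_i,y_i\in\{1,\dots,n'\}$ is determined by the branch taken in one stage.

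A branch is a chain with a *left* edge for each $x_i$ that it determines and a *right* edge for each $y_i$ that it determines. So every path has $2K$ edges. Let $U=6K+1$. Give the left edge of inequality $i$ the *size* $2K+i$, and the right edge the size $U-2K-i$. An edge has delay 0 unless it *fires*. On any path:

- a set of edges has total size exactly $U$ if and only if it consists of the two edges of one inequality;
- a set of smaller total size has at most two edges;
- a set of larger total size contains a set of at most three edges of total size at least $U+1$, and there are at most $8K^3$ such sets.

For (a), let $\beta=2\Gamma(K+1)$ and $\rho=1/(8K^3\beta^{3n'})$. A firing edge has delay equal to its size $z$. A left edge fires with probability $\rho^z\beta^{x_i}$, and a right edge with probability $\rho^z\beta^{-y_i}$. Take $T=U-1$ and $\gamma=1/U$, so that $(1+\gamma)T<U$. A consistent path has
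$$\bar F_p(T)\le K\rho^U+8K^3\rho^{U+1}\beta^{3n'}=(K+1)\rho^U.$$
An inconsistent path has $x_i>y_i$ for some $i$, so $\bar F_p((1+\gamma)T)\ge\beta\rho^U$. Thus a $\Gamma$-approximation is consistent whenever a consistent path exists. The instance has polynomial size and $1/\gamma=\Theta(k)$, which proves (a).

For (b), let $\rho=1/(16\Gamma K^3)$ and $T=U$. An edge of size $z$ fires with probability $\rho^z$. Its delay is then $z+x_i/(4n')$ for a left edge and $z-y_i/(4n')$ for a right edge. A firing set of total size less than $U$ is on time, and the two edges of inequality $i$ are late exactly when $x_i>y_i$. So a consistent path is late with probability at most $8K^3\rho^{U+1}=\rho^U/(2\Gamma)$, and an inconsistent one with probability at least $\rho^U$.

Every path is late when two right edges fire, and is on time when no edge fires. Hence its probability of being late lies in $[\rho^{8K},1/2]$, and we may take $L=\Theta(k\log k)$. The reduction is polynomial, which proves (b). □

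## 4. Discussion

For independent tabulated delays, relative error is attainable in polynomial time when either the deadline slack or the target probability is bounded away from zero. The exponent is polynomial in $1/\varepsilon$ and the smaller of $1/\gamma$ and $L$, and Theorem 5 shows that under ETH a polynomial dependence on each of these two parameters is needed.

The schemes apply to other problems of the same form. Parallel edges can represent service levels with different prices and delay distributions, which gives a version of the QoS partition and routing problem mentioned in [13] with uncertain delays. In an acyclic graph no cycles are deleted, so Lemma 1 matches the cost from below as well as from above. Representing each item by two parallel edges then gives the guarantees of Corollary 1 for the chance-constrained knapsack problem, with profit at least $1-\varepsilon$ times the optimum.

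Our exponents are far too large for practical use, and we have not tried to optimize them. It remains open whether exponents almost linear in $1/\gamma$ and in $L$ can be achieved. It is also open whether the dependence on the bit length can be removed, as Lorenz and Raz [13] did for deterministic delays.
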